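# Provable Closure-Only Interferometric Imaging using Plug-and-Play Self-Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interferometer measures Fourier coefficients of the sky, multiplied by unknown station gains that change with every snapshot. Only closure phases and closure amplitudes survive these gains, and fitting them is a non-convex problem. We show that it reduces to calibrated, linear imaging. With polylogarithmically many extra stations placed at random, logarithmically many calls to any calibrated solver of constant accuracy recover all the gains to any fixed accuracy, up to the flux and position of the image. No initial sky model is needed. For Earth-rotation synthesis of an arbitrary nonnegative image at $N\times N$ resolution, this gives a near-linear-time algorithm that uses $O(\sqrt N)$ stations and $O(N^2)$ measurements at constant signal-to-noise ratio. These are the orders needed with perfect calibration. A posterior sampler with an arbitrary prior can also serve as the solver. Finally, we prove a low-degree lower bound for uniformly random arrays without the extra stations, in a regime where the data do determine the image.

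## 1 Introduction

Interferometric imaging seeks a brightness distribution $x$ from samples of its Fourier transform $f(u)=\int e^{-i\langle u,\omega\rangle}x(d\omega)$. At time $t\in\{1,\dots,T\}$, station $a$ has a known projected position $r_a(t)\in\mathbb R^2$. Each pair of stations records a visibility

$$V_{ab}(t)=g_a(t)\overline{g_b(t)}\,\big[f(u_{ab}(t))+\eta_{ab}(t)\big],\qquad u_{ab}=r_a-r_b. \tag{1}$$

Here $\eta$ is thermal noise and the gains $g_a(t)\in\mathbb C\setminus\{0\}$ are unknown. When the gains vary freely, the usable data are the closure phases and closure amplitudes [2, 3, 4].

Astronomers have long handled (1) by self-calibration, which alternates between fitting the gains and fitting the image [5]. The closure quantities can also be fitted directly [6], and both approaches were used for the first black hole image [7]. Wu et al. [1] combined a closure likelihood with a diffusion prior in their sampler PnP-DM, and it returned two distinct modes on simulated black hole data. Their theorem bounds an averaged Fisher information. It does not say whether the sampler reaches the true image, or whether the closure data single that image out. To our knowledge, no efficient method has a global guarantee for general images observed by a non-redundant array with freely varying gains.

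**Our contributions.** We propose *plug-and-play self-calibration* (PnP-SC), which alternates a calibration step with a black-box linear imaging step. The calibration step turns a rough sky model into accurate gains, so errors do not accumulate as the resolution increases.

- Theorem 3.2 reduces closure-only imaging to calibrated imaging.
- Theorem 4.1 applies the reduction to Earth-rotation synthesis, with an order-optimal number of measurements.
- Theorem 4.2 shows that the imaging step can be one draw from a linear-Gaussian posterior with an arbitrary prior.
- Theorem 4.3 treats $n$ pixels and $M$ stations placed uniformly and independently in each snapshot. For bounded $M$, $O(n)$ snapshots determine the image, but low-degree methods need at least about $n^{3/2}$.

## 2 Preliminaries

The image $x$ is a probability measure on the unit disc, so $f(0)=1$, $|f|\le1$ and $f$ is *Hermitian*: $f(-u)=\overline{f(u)}$. The noise variables are independent circular Gaussians of variance $\sigma^2\in(0,1]$, except that $\eta_{ba}=\overline{\eta_{ab}}$.

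Write $B(R)$ for the disc of radius $R$ about the origin and $\operatorname{avg}$ for a uniform average. Put $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. We often use $|\operatorname{sgn}z-\operatorname{sgn}w|\le 2|z-w|/|w|$. The letters $C,c$ denote positive absolute constants. Two small absolute constants are fixed in the proofs: first $\beta_0$, then $\beta\ll\beta_0$. Set $S=8/\beta_0$.

The array has $M$ *main stations*, which stay in $B(N)$. It also has *reference stations*. A reference of radius $R$ has a random trajectory. At each fixed time it lies in $B(R)$ with probability at least $\kappa$, and given that it does, it is uniform there. References of the same radius are identically distributed. The references, the main array and the noise are mutually independent. Dependence across time is unrestricted, so a station dropped once on the rotating ground qualifies.

**Assumption 2.1 (detection).** For every $\rho\le N$, we have $|f|\ge\sigma/\beta$ on all but a fraction $\beta$ of $B(\rho)$.

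This asks for a constant signal-to-noise ratio on most baselines. Every image satisfies it when $\sigma$ is small enough.

Flux and position can be absorbed into the gains, so the goal must allow for them. We call $\widetilde V$ an **$\varepsilon$-calibration** with flux factor $\lambda>0$ and shift $s\in\mathbb R^2$ if all its samples satisfy

$$\widetilde V_{ab}(t)=\lambda e^{-i\langle s,u_{ab}(t)\rangle}\big[f(u_{ab}(t))+\eta_{ab}(t)\big]\,(1+e_{ab}(t)),\qquad |e_{ab}(t)|\le\varepsilon .$$

The pair $(\lambda,s)$ must be the same at all times. A Hermitian function $F$ with $|F|\le1$ is a **model** at radius $\rho$ with shift $s$ if

$$\operatorname*{avg}_{u\in B(\rho)}\big|F(u)-e^{-i\langle s,u\rangle}\operatorname{sgn}f(u)\big|\le\beta_0 .$$

**Existing works related to self-calibration.** Redundant calibration needs repeated baselines [8]. The guarantees for blind gain calibration in [9, 10, 11] use gains shared across many snapshots, a known low-dimensional gain subspace, or a uniform linear array. Bispectrum inversion [12, 13] works from a dense set of triangles. Diffusion models conditioned on closure invariants [14] have been evaluated empirically.

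Our method borrows several ideas. Moving from low to high frequencies is classical [12, 15]. Correcting a function by averaging over random decompositions of its argument comes from linearity testing [16], and matrix powers of phase data appear in angular synchronization [17]. Theorem 4.2 uses the usual prior-mass argument for posterior contraction [18]. The exponent $3/2$ parallels random 3-XOR [19], and the low-degree criterion follows [20].

## 3 Method

Fix an even integer $K$ and let $N\ge K$. We use the radii $\rho_j=2^{j-J}N/K$ for $0\le j\le J$, where $J=O(\log N)$ is chosen so that $\beta_0/4<\rho_0\le\beta_0/2$.

### 3.1 Calibration step: building a virtual point source

**Amplitudes.** Arrange some references of radius $2N$ in disjoint pairs $(d,d')$. For a main station $a$ and a time $t$, keep the pairs whose two members lie within distance $N$ of $a$, and set

$$\log A_a(t)=\operatorname*{avg}_{\text{kept }(d,d')}\ \tfrac12\log\frac{|V_{ad}|\,|V_{ad'}|}{|V_{dd'}|}. \tag{2}$$

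**Phases.** Given a model $F$ at radius $\rho$, take fresh references of radius $2K\rho$ and treat each time separately. Put

$$Z_{ab}=\operatorname{sgn}(V_{ab})\,\overline{F(u_{ab})}\,\mathbf 1\{|u_{ab}|\le\rho\}.$$

For disjoint groups $G_1,\dots,G_{K-1}$ of $q$ references each, define

$$W_{ab}=\sum_{d_1\in G_1,\dots,d_{K-1}\in G_{K-1}}Z_{ad_1}Z_{d_1d_2}\cdots Z_{d_{K-1}b}. \tag{3}$$

The intermediate gains cancel. On average, $Z$ is the visibility of a cross-correlation of the sky with the model, which has one dominant peak. The sum (3) raises that image to the power $K$. The result is almost a point source, and its position does not depend on time.

We compute (3) by matrix products and repeat it with $\ell$ independent collections of groups. We retain the replicate that is the centre of the smallest disc containing more than half of the replicates.

Further references, outside the groups, serve as stepping stones. Among the main stations and stones in $B(K\rho)$, join two when they are within distance $\rho$, and take a breadth-first tree. Set $\gamma=1$ at the root and $\gamma_a=\operatorname{sgn}(W_{ab})\gamma_b$ for a child $a$ of $b$. For main stations in $B(K\rho)$, the step returns

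$$\widetilde V_{ab}=V_{ab}\,\overline{\gamma_a}\gamma_b/(A_aA_b).$$

### 3.2 Imaging step: any calibrated solver

The prior enters only through this step.

**Assumption 3.1 (solver).** For $1\le j\le J$, the $j$-th solver receives data $\widetilde V$ on the main stations in $B(K\rho_{j-1})$. Consider any random $(\widetilde V,\lambda,s)$ chosen before the solver tosses its coins, with $|s|\le S$ and $|\log\lambda|\le C\log(2/\sigma)$. The following event has probability at most $\delta_j$: $\widetilde V$ is an $\varepsilon$-calibration with parameters $(\lambda,s)$, but the output is not a model at radius $\rho_j$ with shift $s$.

The solver therefore needs only constant accuracy, on a problem that is already calibrated.

### 3.3 The full algorithm

> **Algorithm 1: PnP-SC**
>
> 1. Compute the amplitudes (2) and set $F_0\equiv1$.
> 2. For $j=0,\dots,J$:
>    - $\widetilde V^{(j)}\leftarrow\texttt{CalibrationStep}(V,F_j,\rho_j)$.
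>    - If $j<J$, then $F_{j+1}\leftarrow\texttt{ImagingStep}_{j+1}(\widetilde V^{(j)})$.
> 3. Return $\widetilde V^{(J)}$.

### 3.4 Theoretical guarantee

**Theorem 3.2.** Let $0<\varepsilon\le\beta$, $0<\delta<1/2$ and $K\ge C\varepsilon^{-2}$. Suppose Assumptions 2.1 and 3.1 hold. Run PnP-SC with

$$(K/\kappa)^C\log^3\!\big(2MTN/(\sigma\delta)\big)$$

references. With probability at least $1-\delta-\sum_j\delta_j$, it returns an $\varepsilon$-calibration of every main baseline at every time. The output does not depend on the gains, so this holds for all gains simultaneously.

All proofs are in Appendix A.

## 4 Applications

### 4.1 Earth-rotation synthesis

For a planar array, a station at ground position $r$ has projected position $L(t/T)r$. The $2\times2$ matrix $L$ is determined by the latitude, declination and hour angle. We assume only that $L:[0,1]\to GL_2(\mathbb R)$ is continuously differentiable and not constant. This covers any observing window during which the source stays above the horizon. Let $\Gamma=\max_\tau\max(\|L(\tau)\|,\|L(\tau)^{-1}\|)$.

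The solver is nearest-neighbour interpolation. It sets $\hat f(u)$ equal to the calibrated sample closest to $u$ and returns $\operatorname{sgn}\hat f$.

**Theorem 4.1.** Let $0<\varepsilon\le\beta$ and $0<\delta<1/2$. There is $A\le C_L(\varepsilon\delta)^{-C}$ such that the following holds for $N\ge A$. There is a random planar array of diameter $O_L(N)$ with at most

$$A\sqrt N+A\log^3(2N/\sigma)$$

stations, observed at $T\le AN$ times, whose law does not depend on $x$. For each $x$ satisfying Assumption 2.1, with probability at least $1-\delta$, PnP-SC returns an $\varepsilon$-calibration whose interpolant satisfies

$$\big|\lambda^{-1}e^{i\langle s,u\rangle}\hat f(u)-f(u)\big|\le 8\varepsilon|f(u)|+2\sigma\sqrt{\log(1/\varepsilon)} \tag{4}$$

on all but a fraction $5\varepsilon$ of $B(N/4\Gamma^2)$. For fixed $\varepsilon,\delta,L$, the running time is $N^2\operatorname{polylog}(N/\sigma)$.

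If $\log(1/\sigma)\le N^{1/6}$, the array has $O(\sqrt N)$ stations and takes $O(N^2)$ measurements. An image at this resolution has order $N^2$ free parameters, so perfect calibration would not reduce the order of the measurement count. The noise term in (4) does not grow with $N$.

The theorem also rules out spurious posterior modes for these arrays. Let $x$ come from any prior supported on images satisfying Assumption 2.1, and let $x'$ be a draw from the exact closure-only posterior. Then $(x,\text{data})$ and $(x',\text{data})$ have the same law. With probability at least $1-2\delta$, both images satisfy (4) with the same $\hat f$, each with its own flux factor and shift.

### 4.2 Imaging with an arbitrary prior

Let $p$ be a prior on real images. Suppose that the input of the $j$-th solver includes $m$ samples $y_i$ whose baselines $u_i$ are independent and uniform on $B(\rho_j)$. The solver discards the $\lceil3\beta m\rceil$ samples of smallest modulus, draws

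$$x'\sim\ \frac1{\mathcal Z}\exp\Big(-\sum_{i\text{ kept}}\frac{|f_{x'}(u_i)-y_i|^2}{|y_i|^2}\Big)\,p(dx'), \tag{5}$$

and returns $\operatorname{sgn}f_{x'}$. This is the posterior of a linear inverse problem with Gaussian noise.

**Theorem 4.2.** Suppose Assumption 2.1 holds and $\varepsilon\le\beta$. Suppose also that for all $(\lambda,s)$ in the range of Assumption 3.1,

$$p\Big\{x':\sup_{u\in B(N)}\big|f_{x'}(u)-\lambda e^{-i\langle s,u\rangle}f(u)\big|\le\lambda\sigma\Big\}\ge e^{-k}.$$

If $m\ge C(k+\log(N/\delta))$, then Assumption 3.1 holds with $\sum_j\delta_j\le\delta$.

Thus $O(\log N)$ linear posterior samples calibrate the array, even when its Fourier coverage is very sparse. A prior that gives mass $e^{-k_0}$ to the $\sigma/2$-neighbourhood of $x$ itself meets the condition with $k=k_0+O(\log(N/\sigma))$, once its position and log-flux are randomized uniformly.

### 4.3 Arrays without the references

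Theorem 3.2 allows stations to be redrawn in every snapshot. In that case polylogarithmically many stations and $O(N^2)$ snapshots suffice (Remark A.6). The references supply triangles of every size. We now consider an array without them.

Let $P$ be an odd prime, $G=\mathbb Z_P^2$ and $n=P^2$. Take a $P\times P$ pixel image and stations on the dual lattice, so that $f$ is a function on $G$. Each snapshot has $M\ge3$ independent uniform stations, with independent uniform gains of modulus one.

Set $f(0)=1$ and $f(u)=n^{-1}e^{i\theta(u)}$ for $u\ne0$. The phases are independent and uniform, subject to $\theta(-u)=-\theta(u)$. This image is nonnegative. For independent uniform $u,v\in G$, let

$$\Theta=\operatorname{sgn}\big(f(u)f(v)f(-u-v)\big).$$

Any accurate reconstruction predicts $\Theta$, whatever its shift.

**Theorem 4.3.**

(a) If $T\lfloor M/3\rfloor\ge Cn$ and $\sigma\le\beta/n$, then with probability at least $1-e^{-n}$ an exhaustive search recovers $\operatorname{sgn}f$, up to a shift, with mean absolute error at most $1/10$.

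(b) For any $\sigma$, suppose that

$$D+3\le c\min\Big(\frac n{M^2},\ \frac{n^3}{T^2M^6}\Big).$$

With probability at least $1-Cn^{-1/2}$ over the positions and $(u,v)$, the following holds. Conditionally on them, $\Theta$ is orthogonal to every square-integrable function of at most $D$ visibilities. In particular, it is orthogonal to every polynomial of degree at most $D$ in the data and their conjugates.

For bounded $M$ and $Cn\le T\le n^{3/2-\alpha}$, the image is therefore determined, but no polynomial of degree $o(n^{2\alpha})$ correlates with $\Theta$.

## 5 Conclusion

A few randomly placed stations in each octave of scale reduce closure-only imaging to calibrated imaging. The reduction accepts any sufficiently accurate solver, and it preserves the order of the measurement count in Earth-rotation synthesis.

**Limitations.** The constants are large, and the results do not cover a nine-station array such as the one in [1]. In (1) the gains multiply the noise, whereas [1] adds noise afterwards. The two models agree for gains of modulus one. Theorem 4.2 assumes a sampler for (5), which can itself be hard to build [21], and we do not claim to sample the closure posterior in total variation. Theorem 4.3(b) concerns independent lattice snapshots and a restricted class of estimators.

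## References

[1] Z. Wu, Y. Sun, Y. Chen, B. Zhang, Y. Yue, K. L. Bouman. Principled probabilistic imaging using diffusion models as plug-and-play priors. *NeurIPS*, 2024.

[2] R. C. Jennison. A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent. *MNRAS* 118, 1958.

[3] R. Q. Twiss, A. W. L. Carter, A. G. Little. Brightness distribution over some strong radio sources at 1427 Mc/s. *The Observatory* 80, 1960.

[4] L. Blackburn et al. Closure statistics in interferometric data. *ApJ* 894, 2020.

[5] T. J. Pearson, A. C. S. Readhead. Image formation by self-calibration in radio astronomy. *Annu. Rev. Astron. Astrophys.* 22, 1984.

[6] A. A. Chael et al. Interferometric imaging directly with closure phases and closure amplitudes. *ApJ* 857, 2018.

[7] Event Horizon Telescope Collaboration. First M87 Event Horizon Telescope results. IV. *ApJL* 875, 2019.

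[8] J. E. Noordam, A. G. de Bruyn. High dynamic range mapping of strong radio sources, with application to 3C84. *Nature* 299, 1982.

[9] S. Ling, T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. *SIAM J. Imaging Sci.* 11, 2018.

[10] Y. Li, K. Lee, Y. Bresler. Blind gain and phase calibration via sparse spectral methods. *IEEE Trans. Inf. Theory* 65, 2019.

[11] Y. C. Eldar, W. Liao, S. Tang. Sensor calibration for off-the-grid spectral estimation. *Appl. Comput. Harmon. Anal.* 48, 2020.

[12] A. W. Lohmann, G. Weigelt, B. Wirnitzer. Speckle masking in astronomy: triple correlation theory and applications. *Appl. Opt.* 22, 1983.

[13] T. Bendory, N. Boumal, C. Ma, Z. Zhao, A. Singer. Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.* 66, 2018.

[14] S. Lai, N. Thyagarajan, O. I. Wong, F. Diakogiannis. Conditional image diffusion with interferometric closure invariants. arXiv:2602.21507, 2026.

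[15] A. Barnett, L. Greengard, A. Pataki, M. Spivak. Rapid solution of the cryo-EM reconstruction problem by frequency marching. *SIAM J. Imaging Sci.* 10, 2017.

[16] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47, 1993.

[17] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.* 30, 2011.

[18] S. Ghosal, J. K. Ghosh, A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.

[19] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

[20] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.

[21] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[22] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford, 1986.

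[23] L. H. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.* 52, 1946.

[24] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

## A Theory

### A.1 Invariance and amplitudes

The gains multiply $A_a$ by $|g_a|$. They multiply every replicate of $W_{ab}$ by $\operatorname{sgn}(g_a\overline{g_b})$, so they do not affect which replicate is retained. Hence $\widetilde V^{(j)}$ does not depend on the gains, by induction on $j$. In Appendices A.1–A.4 we take $g\equiv1$.

**Lemma A.1.** Use $C(\kappa\varepsilon)^{-2}\log^2(2/\sigma)\log(2MT/\delta)$ pairs in (2). There is a deterministic $\mu$ with $|\mu|\le C\log(2/\sigma)$ such that, with probability at least $1-\delta/2$, we have $|\log A_a(t)-\mu|\le\varepsilon/8$ for all $a,t$.

*Proof.* Condition on the main array. The disc of radius $N$ about $r_a(t)$ lies in $B(2N)$, so each pair is kept with probability at least $(\kappa/4)^2$. The offsets of a kept pair from $r_a(t)$ are independent and uniform on $B(N)$. The summands in (2) are therefore i.i.d., with a law that does not depend on $(a,t)$. Let $\mu$ be their mean.

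For $|z|\le1$ we have $\log|z+\eta|\le|\eta|$ and $\Pr(|z+\eta|\le\tau\sigma)\le\tau^2$. So each summand has sub-exponential norm at most $C\log(2/\sigma)$. Apply Chernoff's bound to the number of kept pairs, Bernstein's inequality to their average, and a union bound over $(a,t)$. ∎

### A.2 Proof of Theorem 3.2

The first lemma shows that convolution powers produce a point source.

**Lemma A.2.** Let $\nu_0=\mathbf 1_{B(1)}/\pi$. Let $\nu$ be Hermitian, with $|\nu|\le\nu_0$ and $\|\nu-\nu_0\|_1\le5\beta_0$. Then $\Lambda:=\max|\hat\nu|\in[1/2,1]$. For even $K\ge C$ there is $\bar\xi\in B(1)$ such that, for all $|u|\le1$,

$$|\nu^{*K}(u)|\ge c\Lambda^K/K,\qquad \big|\operatorname{sgn}\nu^{*K}(u)-e^{i\langle\bar\xi,u\rangle}\big|\le CK^{-3/2}.$$

*Proof.* The transform $\hat\nu$ is real. For $\xi,u\in B(1)$ we have $\cos\langle\xi,u\rangle\ge1/2$. Thus $\hat\nu_0\ge1/2$ and $\nabla^2\hat\nu_0\preceq-I/8$ on $B(1)$. For some $c_0\in(0,1)$ we also have $|\hat\nu_0|\le1-c_0$ when $|\xi|\ge1$.

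Fix $\beta_0$ so that $5\beta_0\le\min(1/16,c_0/4)$. The values and Hessians of $\hat\nu$ and $\hat\nu_0$ differ by at most $5\beta_0$. Hence $1-c_0/4\le\Lambda\le1$, and the maximum is attained at an interior point $\xi_*$ of $B(1)$. Taylor's formula and $\|\nabla^2\hat\nu\|\le1$ give

$$\begin{aligned}
0\le\hat\nu/\Lambda&\le e^{-|\xi-\xi_*|^2/32}&&\text{on }B(1),\\
|\hat\nu|/\Lambda&\le1-c_0/2&&\text{outside }B(1),\\
\hat\nu/\Lambda&\ge1-|\xi-\xi_*|^2&&\text{everywhere.}
\end{aligned}$$

For large $K$, the last two bounds place the disc $|\xi-\xi_*|\le K^{-1/2}$ inside $B(1)$. It follows that $I_K:=\int_{B(1)}(\hat\nu/\Lambda)^K\ge c/K$. By Plancherel's identity, the integral over the complement is at most $C(1-c_0/2)^{K-2}$.

Let $\xi$ have density $(\hat\nu/\Lambda)^K/I_K$ on $B(1)$, and put $\bar\xi=\mathbb E\xi$. The first bound gives $\mathbb E|\xi-\bar\xi|^3\le CK^{-3/2}$. Fourier inversion yields

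$$\nu^{*K}(u)=(2\pi)^{-2}\Lambda^KI_K\,e^{i\langle\bar\xi,u\rangle}\Big(\mathbb Ee^{i\langle\xi-\bar\xi,u\rangle}+O(e^{-cK})\Big).$$

The expectation has real part $1-O(1/K)$. Its imaginary part is $O(K^{-3/2})$, because the linear term has mean zero. ∎

**Proposition A.3.** Let $F$ be a fixed model at radius $\rho\le N$ with shift $s$. There is $s'$ with $|s'-s|\le1/\rho$ such that the following holds. With $(K/\kappa)^C\log(2MT/\delta')$ fresh references, with probability at least $1-\delta'$,

$$\big|\gamma_a\overline{\gamma_b}-e^{i\langle s',u_{ab}\rangle}\big|\le CK^{-1/2}$$

at all times and for all main stations $a,b$ in $B(K\rho)$.

*Proof.* Rescale so that $\rho=1$. Define $\nu(u)=\pi^{-1}e^{-i\langle s,u\rangle}\mathbb E[Z_{ab}\mid u_{ab}=u]$. Assumption 2.1 gives

$$\operatorname*{avg}_{B(1)}|\mathbb E\operatorname{sgn}(f+\eta)-\operatorname{sgn}f|\le4\beta.$$

Hence Lemma A.2 applies to $\nu$. Put $s'=s+\bar\xi$, which does not depend on time, and $\psi=e^{i\langle s,\cdot\rangle}\nu/\Lambda$. Convolution with $\psi$ has norm $1$ on $L^2$. Both $|\psi|$ and $|Z|/(\pi\Lambda)$ are at most $\mathbf 1_{B(1)}$.

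*Mean.* Fix a time and condition on the main stations and stones. Let $a,b$ be two of them in $B(K)$ with $|u_{ab}|\le1$. Every path that contributes to (3) stays in $B(2K)$. There the references have a constant density $\vartheta\ge\kappa/(4\pi K^2)$. Therefore

$$X:=(q\vartheta)^{-(K-1)}(\pi\Lambda)^{-K}W_{ab}\quad\text{has mean}\quad\psi^{*K}(u_{ab}).$$

*Variance.* Expand $\mathbb E|X|^2$ over pairs of paths. Classify a pair by the set $I\subseteq\{1,\dots,K-1\}$ of groups in which the two paths use the same station. Pairs with $I=\emptyset$ contribute at most $|\mathbb EX|^2$.

For $I\neq\emptyset$, condition on the positions of the shared stations. They cut the pair of paths into $|I|+1$ independent segments. A segment of $d\ge2$ edges consists of two independent paths with common endpoints. It contributes $\vartheta^{2(d-1)}H_d$, where $H_d=|\psi^{*d}|^2$ is evaluated at the difference of the endpoints. A segment of one edge contributes at most $H_1:=\mathbf 1_{B(1)}$.

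For every $d$ we have $\|H_d\|_1\le\pi$, and Cauchy–Schwarz gives $\|H_d\|_\infty\le\pi^2$. Integrating over the shared stations convolves these functions and gives a factor $\vartheta^{|I|}$. There are at most $q^{2(K-1)-|I|}$ pairs of type $I$. Their total contribution is thus at most $\pi^2(\pi/(q\vartheta))^{|I|}$, and so

$$\operatorname{Var}X\le\pi^2\big[(1+\pi/(q\vartheta))^{K}-1\big].$$

Take $q=\lceil CK^8/\kappa\rceil$. By Chebyshev's inequality, $|X-\mathbb EX|\le K^{-5/2}$ with probability at least $9/10$. More than half of the replicates satisfy this, except with probability $e^{-c\ell}$. The retained replicate is then within $3K^{-5/2}$ of the mean, and Lemma A.2 gives

$$|\operatorname{sgn}W_{ab}-e^{i\langle s',u_{ab}\rangle}|\le CK^{-3/2}. \tag{6}$$

*Chaining.* Tile the plane by squares of side $1/10$, and use $CK^2\kappa^{-1}\log(2KT/\delta')$ stones. With probability at least $1-\delta'/2$, every square contained in $B(K)$ holds a stone at every time. Every point of $B(K)$ is then within $0.3$ of a stone in $B(K)$. Following straight segments in steps of $1/3$ shows that the tree has depth at most $6K+2$.

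A logarithmic $\ell$ makes (6) hold on all tree edges at all times, with probability at least $1-\delta'/2$. Along the tree the linear phases telescope, and the errors sum to $O(K\cdot K^{-3/2})$. ∎

*Proof of Theorem 3.2.* Since $|f(u)-1|\le|u|$ and $\rho_0\le\beta_0/2$, the function $F_0\equiv1$ is a model with shift $s_0=0$.

Suppose $F_j$ is a model with shift $s_j$. It is independent of the references of stage $j$ and of the noise on their baselines. Apply Proposition A.3 with $\delta'=\delta/(2J+2)$. Together with Lemma A.1 and $K\ge C\varepsilon^{-2}$, it shows that $\widetilde V^{(j)}$ is an $\varepsilon$-calibration. The flux factor is $e^{-2\mu}$, and the shift satisfies

$$|s_{j+1}|\le\sum_{i\le j}1/\rho_i\le S.$$

By Assumption 3.1, $F_{j+1}$ is a model with shift $s_{j+1}$, except with probability $\delta_{j+1}$. The last stage calibrates $B(K\rho_J)=B(N)$. Summing the failure probabilities completes the proof. ∎

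### A.3 Proof of Theorem 4.1

Interpolation must have small *relative* error, however small $|f|$ is. Nonnegativity of the image provides this.

**Lemma A.4.** Let $\rho\ge\beta_0/4$, $0<\alpha<1/2$ and $h\le c\alpha^5$. For all but a fraction $\alpha$ of the points $u\in B(\rho)$,

$$\sup_{|u'-u|\le h}|f(u')/f(u)-1|\le\alpha.$$

*Proof.* The function $f$ is entire on $\mathbb C^2$. It satisfies $|f(\zeta)|\le e^{|\operatorname{Im}\zeta|}$, and $f(iy)\ge e^{-|y|}$ for real $y$. Fix $0<r\le\beta_0/4$.

*One variable.* Let $\phi$ be entire with $\phi(0)\ne0$, and put

$$Q=1+\rho+\log\max_{|z|\le8\rho}|\phi(z)/\phi(0)|.$$

By Jensen's formula, $\phi$ has at most $CQ$ zeros $z_j$ in $|z|\le4\rho$. Landau's lemma [22, §3.9, Lemma α] states that $|\phi'/\phi-\sum_j(z-z_j)^{-1}|\le CQ/\rho$ on $|z|\le2\rho$. We also have $\log|1+w|\le\operatorname{Re}w+|w|^2/2$. For $y\in[-\rho,\rho]$ and complex $|\zeta|\le r$, these facts give

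$$\log\Big|\frac{\phi(y+\zeta)}{\phi(y)}\Big|\le rY_1+r^2Y_2^2+CrQ/\rho,$$

where $Y_1=|\sum_j(y-z_j)^{-1}|$ and $Y_2^2=\sum_j|y-z_j|^{-2}$.

Each set $\{y:Y_i>\tau\}$ has length at most $CQ/\tau$. For $Y_1$, the imaginary part of the sum is bounded by Poisson kernels of total mass $CQ$. The real part is the Hilbert transform of a measure of mass $CQ$, so the weak $(1,1)$ inequality [23] applies. For $Y_2$, remove intervals of radius $1/\tau$ about the points $\operatorname{Re}z_j$ and use Markov's inequality on the rest. Integrating these tails, with $Q\ge\rho$ and $r\le 1$, gives

$$\operatorname*{avg}_{|y|\le\rho}\Big(\log^+\Big|\frac{\phi(y+\zeta)}{\phi(y)}\Big|\Big)^{1/4}\le Cr^{1/4}Q/\rho. \tag{7}$$

*Two variables.* For real $|b|\le r$, the function $e^{iz-r}f(0,z+ib)$ is bounded by $1$ in the upper half-plane. Its modulus at $z=i\rho$ is at least $e^{-4\rho}$. The Poisson inequality for its log-modulus gives

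$$\operatorname*{avg}_{|y|\le2\rho}\big|\log|f(0,y+ib)|\big|\le C\rho.$$

The same holds with the coordinates exchanged.

Fix $\zeta\in\mathbb C^2$ with $|\zeta|\le r$. Apply (7) to $f(\cdot,u_2+\zeta_2)$ and to $f(u_1,\cdot)$. In each case, the last display shows that the average of $Q$ over the remaining coordinate is at most $C\rho$. Thus $\Phi(u,\zeta):=\log^+|f(u+\zeta)/f(u)|$ satisfies

$$\operatorname*{avg}_{u\in B(\rho)}\Phi(u,\zeta)^{1/4}\le Cr^{1/4}.$$

When $f(u)\neq0$, the function $\Phi(u,\cdot)$ is continuous, nonnegative and subharmonic on $\mathbb R^4$. The local maximum principle [24, Theorem 9.20], applied after mollification, gives

$$\sup_{|\zeta|\le r/2}\Phi^{1/4}\le C\operatorname*{avg}_{|\zeta|\le r}\Phi^{1/4}.$$

Hence $\sup_{|\zeta|\le r/2}\Phi\le1$ outside a fraction $Cr^{1/4}$ of $B(\rho)$. At the remaining points, the Schwarz lemma gives $|f(u')/f(u)-1|\le8|u'-u|/r$ for $|u'-u|\le r/2$. Take $r=c\alpha^4$. ∎

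**Lemma A.5.** Take $\rho,\alpha,h$ as in Lemma A.4, with $h\le\min(\rho,\alpha/S)$. Place $2m$ stations independently and uniformly in the ground disc of radius $4\Gamma\rho$, and let $T\ge C_L\rho/h$. Except with probability

$$\frac{C_L\rho}{\alpha^2hm^2}+\frac{C}{\alpha m}+\frac{Ch^2}{\alpha\rho^2}, \tag{8}$$

there is a subset of $B(\rho)$ of relative measure at least $1-5\alpha$ with the following property. On this subset, the interpolant of every $\varepsilon$-calibration with $|s|\le S$ satisfies

$$|\lambda^{-1}e^{i\langle s,u\rangle}\hat f(u)-f(u)|\le4(\alpha+\varepsilon)|f(u)|+2\sigma\sqrt{\log(1/\alpha)}.$$

*Proof.* Since $L$ is not constant, the curve $\tau\mapsto L(\tau)^{-1}u$ has diameter at least $c_L\alpha\rho$ for all but a fraction $\alpha$ of the points $u\in B(\rho)$. Fix such a $u$. Let $U$ be the union of the discs of radius $h/\Gamma$ about the $T$ sampled points of this curve. Then $U\subset B(2\Gamma\rho)$. It contains the $h/(2\Gamma)$-neighbourhood of the curve, so

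$$p_0:=|U|/|B(4\Gamma\rho)|\ge c_L\alpha h/\rho.$$

Split the stations into two halves, and let $Y$ count the cross pairs whose ground baseline lies in $U$. If $Y>0$, some sample is within $h$ of $u$, and we call $u$ covered. Given either station of a pair, the pair is counted with probability at most $p_0$. Equality holds when that station lies in $B(2\Gamma\rho)$. Thus

$$\mathbb EY\ge m^2p_0/4,\qquad \operatorname{Var}Y\le m^2p_0+2m^3p_0^2.$$

It follows that $\Pr(Y=0)\le16/(m^2p_0)+32/m$. By Markov's inequality, at most a further fraction $\alpha$ is uncovered, except with probability given by the first two terms of (8).

Now condition on the positions, breaking nearest-neighbour ties symmetrically under $u\mapsto-u$. Each sample has $|\eta|>\sigma\sqrt{\log(1/\alpha)}$ with probability $\alpha$. A sample and its mirror image serve covered points of relative measure at most $2h^2/\rho^2$. By Chebyshev's inequality, such noisy samples serve at most a fraction $2\alpha$, except with probability given by the last term of (8).

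Finally, remove the exceptional set of Lemma A.4. At each remaining $u$, with nearest sample $u'$,

$$\lambda^{-1}e^{i\langle s,u\rangle}\hat f(u)=e^{i\langle s,u-u'\rangle}(f(u')+\eta)(1+e),\qquad |e|\le\varepsilon.$$

The claimed bound follows from $|s|h\le\alpha$ and Lemma A.4. ∎

*Proof of Theorem 4.1.* Take $K\ge\max(C\varepsilon^{-2},8\Gamma^2)$. A uniform station in the ground disc of radius $\Gamma R$ is a reference of radius $R$, with $\kappa=\Gamma^{-4}$.

For $1\le j\le J$, apply Lemma A.5 with $\rho=\rho_j$, $\alpha=\varepsilon$, $h=c\varepsilon^5\delta$ and $m_j=\lceil A'(\rho_jN)^{1/4}\rceil$. These stations project into $B(4\Gamma^2\rho_j)\subset B(K\rho_{j-1})$. We use the same stations and the same $h$ with $\alpha=\beta$, for which (8) is no larger. With Assumption 2.1, the lemma bounds the average error of $\operatorname{sgn}\hat f$ by $C\beta\sqrt{\log(1/\beta)}\le\beta_0$. This verifies Assumption 3.1.

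Each term of (8) is bounded by a geometric series in $j$. Their total is at most $\delta/3$ for a suitable $A'=C_L(\varepsilon\delta)^{-C}$, and $\sum_jm_j\le CA'\sqrt N$.

Add one last group with $\rho=N/(4\Gamma^2)$ and $m=\lceil A'\sqrt N\rceil$. Theorem 3.2, with failure parameter $\delta/3$, calibrates this group too. Lemma A.5 with $\alpha=\varepsilon$ then gives (4), except with probability $\delta/3$.

Each stage needs $O(M^2T)\operatorname{polylog}(N/\sigma)$ arithmetic operations and planar nearest-neighbour queries. This gives the running time. ∎

**Remark A.6.** Suppose instead that each radius $\rho$ has two main stations, redrawn uniformly in $B(4\rho)$ in every snapshot. A point is then uncovered with probability at most $e^{-cTh^2/\rho^2}$. The same proof works with $T=O(N^2)$.

### A.4 Proof of Theorem 4.2

Call sample $i$ *clean* if $|f(u_i)|\ge\sigma/\beta$ and $|\eta_i|\le\sigma/\sqrt\beta$. Each sample is clean with probability at least $1-2\beta$. Except with probability $2e^{-cm}$, at most $3\beta m$ samples are not clean and $\sum_i|\eta_i|^2\le2\sigma^2m$. Clean samples have $|y_i|\ge\lambda\sigma/(2\beta)$, so every kept sample does too. Let $\mathcal L(x')$ be the sum in (5).

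*The normalizing constant.* For $x'$ in the neighbourhood of the hypothesis, each kept sample satisfies

$$|f_{x'}(u_i)/y_i-1|\le2\beta+2\beta|\eta_i|/\sigma+2\varepsilon.$$

Thus $\mathcal L(x')\le48\beta^2m$, and $\mathcal Z\ge e^{-k-48\beta^2m}$.

*Wrong images.* Take a $\beta/N$-net of $B(S)$ with $O(N^2)$ points. For a net point $s^\circ$, put

$$\Delta(u)=|\operatorname{sgn}f_{x'}(u)-e^{-i\langle s^\circ,u\rangle}\operatorname{sgn}f(u)|.$$

Call $x'$ *wrong* for $s^\circ$ if $\operatorname{avg}_{B(\rho_j)}\Delta>0.9\beta_0$. In that case $\Delta>\beta_0/2$ on a fraction at least $\beta_0/5$ of the disc. Call a wrong $x'$ *hidden* if fewer than $\beta_0m/10$ of the $u_i$ fall in that set.

By Chernoff's bound, a fixed wrong image is hidden with probability at most $e^{-\beta_0m/40}$. Apply Fubini's theorem, Markov's inequality and a union bound. Except with probability $CN^2e^{-\beta_0m/80}$, the hidden images have prior mass at most $e^{-\beta_0m/80}$ for every net point.

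Let $s^\circ$ be the net point nearest to $s$. If $\operatorname{sgn}f_{x'}$ is not a model with shift $s$, then $x'$ is wrong for $s^\circ$. If it is not hidden, at least $(\beta_0/10-7\beta)m\ge\beta_0m/20$ samples are clean, are kept and have $\Delta(u_i)>\beta_0/2$. For these samples,

$$|\operatorname{sgn}y_i-e^{-i\langle s^\circ,u_i\rangle}\operatorname{sgn}f(u_i)|\le2\sqrt\beta+3\beta\le\beta_0/4.$$

Hence $|f_{x'}(u_i)/y_i-1|\ge\beta_0/8$, and $\mathcal L(x')\ge\beta_0^3m/1280$.

For small $\beta$, the posterior probability of failure is therefore at most

$$e^{k+48\beta^2m}\big(e^{-\beta_0m/80}+e^{-\beta_0^3m/1280}\big)\le2e^{k-cm}.$$

The events used above do not involve $\lambda$, $s$ or the calibration errors. The stated value of $m$ makes the total failure probability at most $\delta/J$. ∎

### A.5 Proof of Theorem 4.3

**(a)** Split each snapshot into disjoint triangles. Given $f$, these triangles are i.i.d. Consider the $e^{O(n)}$ Hermitian functions $F$ with values in the $\lceil1/\beta\rceil$-th roots of unity. Choose the one that maximizes the empirical mean of

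$$\operatorname{Re}\big[\operatorname{sgn}(V_{ab}V_{bd}V_{da})\,\overline{F(u_{ab})F(u_{bd})F(u_{da})}\big].$$

By Hoeffding's inequality, all scores are within $\beta$ of their expectations with probability at least $1-e^{-n}$.

Put $\nu=\overline F\,\mathbb E\operatorname{sgn}(f+\eta)$. Its normalized Fourier coefficients are real, their squares sum to at most $1$, and the expected score is $\sum_\xi\hat\nu(\xi)^3$. Rounding $\operatorname{sgn}f$ gives a candidate with expected score $1-O(\beta)$. So the maximizer has $\hat\nu(\xi)\ge1-O(\beta)$ for some $\xi$. This places $F$ within $O(\sqrt\beta)$ in $L^2$ of $\operatorname{sgn}f$ times a character, and multiplying by a character is a shift.

**(b)** Regard the snapshots as disjoint complete graphs with oriented edges. Represent the test triangle by three more independent uniform stations. Call an edge weighting $z$ *balanced* if it is a circulation and, for every $w\neq0$,

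$$\sum_{e:\,u_e=w}z_e=\sum_{e:\,u_e=-w}z_e.$$

*From correlation to a circulation.* Fix the positions. Condition on the ratios $\eta_e/f(u_e)$, which are independent of the gains and of $\theta$. A function of $D$ visibilities then lies in the closed span of the characters

$$\prod_{e=(a,b)}\operatorname{sgn}\big(g_a\overline{g_b}f(u_e)\big)^{z_e},$$

where the integer vector $z$ is supported on those $D$ edges. Such a character is orthogonal to $\Theta$ unless it equals $\Theta$. In that case, giving weight $-1$ to the test triangle makes $z$ balanced.

Reduce modulo $P$. Among the balanced $\mathbb F_P$-weightings that are nonzero on the test triangle, choose one with the smallest support $H$. Say $H$ has $E\le D+3$ edges, $v$ vertices and $k+1$ components.

The balanced weightings supported on $H$ form a line. Otherwise a nonzero one would vanish on the test triangle, and subtracting a multiple of it would shrink $H$. Every component of $H$ contains a cycle. The edges with $u_e\ne0$ fall into classes with equal $\pm u_e$, each of size at least two. So there are $d\le E/2$ such classes. The *pattern* of $H$ records the classes, the signs and the edges with $u_e=0$.

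*Probability of a pattern.* Fix a graph $H$ and a pattern whose balanced weightings form a line, and consider one coordinate of the positions. The circulations have dimension $E-v+k+1$. The map sending a circulation to its $d$ signed class sums has a one-dimensional kernel, so its rank is $E-v+k$.

A vector of class values comes from station positions exactly when it is orthogonal to the image of this map. Each component can also be translated. The positions obeying the pattern therefore form a space of dimension

$$d-(E-v+k)+(k+1)=v+d-E+1.$$

Using both coordinates, the pattern occurs with probability at most $n^{d-E+1}$.

There are at most $4^EE^{E-d}$ patterns with $d$ classes: choose signs and class representatives, and then assign the other edges. Since $d\le E/2$ and $E\le n$, a given graph $H$ arises with probability at most $n\,8^E(E/n)^{E/2}$.

*Counting graphs.* A depth-first encoding shows that the complete graph on $M$ vertices has at most $M(4M)^j$ connected subgraphs with $j$ edges. A connected graph with $e$ edges that contains a cycle comes from one with $e-1$ edges by adding an edge, in at most $e^2$ ways. So there are at most $(CM)^e$ of these.

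Apart from the test triangle, $H$ has $k\le(E-3)/3$ such components. The number of choices of $H$ is at most

$$(CM)^{E-3}\sum_{k\le(E-3)/3}\frac{T^k}{k!}\le C^E\big[M\max(1,T/E)^{1/3}\big]^{E-3}.$$

A union bound shows that a suitable $H$ exists with probability at most

$$n^{-1/2}\sum_{E=3}^{D+3}E^{3/2}C^E\max\Big\{\Big(\frac{M^2E}{n}\Big)^{1/2},\Big(\frac{T^2M^6E}{n^3}\Big)^{1/6}\Big\}^{E-3}.$$

The maximum is at most $c^{1/6}$, so for small $c$ this is $O(n^{-1/2})$. ∎
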